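# Buy-at-Bulk Routing with an Unknown Concave Cost: Constant Factors for Planar, Minor-Free and Doubling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In uniform buy-at-bulk network design, many pairs of vertices of an undirected graph must be joined by paths, and each edge costs its length times a concave function of its load. Constant-factor approximations are known when all pairs share a sink. For arbitrary pairs the known ratio is logarithmic, even in planar graphs.

We give a randomized polynomial-time constant-factor approximation for arbitrary pairs in planar graphs, in graphs excluding a fixed minor, and in graphs of bounded doubling dimension. The algorithm is not told the cost function: one routing is good for all concave functions at once. The ratio is $O(\log r/\log\log r)$ for $K_r$-minor-free graphs and $O(D/\log D)$ for doubling dimension $D$. In arbitrary graphs with $k$ sinks the ratio is $O(\log k/\log\log k)$, however many pairs there are, provided demands are unit or splittable or the cost function is given. For routings that serve all concave functions at once, all three bounds are tight up to constant factors. They follow from a reduction to a problem with two cost functions and a single distance scale.

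## 1. Introduction

Karger and Minkoff [21] introduced the *maybecast* problem. Each client fixes a path to a root and then becomes active with a known probability. An edge is paid for once if any active client uses it. They observed that the expected cost of an edge is concave in its load, and gave a constant-factor approximation. They closed by asking whether such results extend to more general cost functions and more complex networks, and whether paths can be chosen without knowing the activation probability.

With one root, both questions have good answers. Every concave cost admits a constant-factor approximation [18], and one tree is within a constant of optimal for all concave costs [16]. With many roots much less is known. The general method is to embed the network in a random tree [5, 11]. This loses a logarithmic factor, and such embeddings can do no better even on a planar grid [2]. In general graphs a constant ratio is unlikely to be achievable [4]. Goel and Post [16] asked for further settings with a constant simultaneous ratio, and named these two facts as obstacles.

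We show that a constant simultaneous ratio is achievable for arbitrary pairs in every planar network, and we characterize the networks in which such a ratio exists. In maybecast terms, each pair of users of a planar network can fix one path so that, whatever their common activation probability turns out to be, the expected cost is within a constant of that of the best paths for that probability.

### 1.1. Overview of Results

Call a routing *$\alpha$-simultaneous* if it costs at most $\alpha$ times the optimum under every concave nondecreasing function that vanishes at zero. Put $L(q)=\log q/\log\log q$ for $q\ge16$, and $L(q)=L(16)$ for smaller $q$.

**Theorem 1.1.** *There is a randomized polynomial-time algorithm that, given weighted pairs in an undirected graph $G$ with edge lengths, chooses one path per pair. With high probability the routing is*

1. *$O(L(r))$-simultaneous if $G$ has no $K_r$ minor;*
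2. *$O(L(2^D))$-simultaneous if the shortest-path metric of $G$ has doubling dimension $D$.*

**Theorem 1.2.** *Let $G$ be any undirected graph with edge lengths, and suppose every pair has an endpoint in a given set of $k$ vertices. In randomized polynomial time one can find, with high probability, an $O(L(k))$-simultaneous routing in which the integer weight of each pair is divided among paths in integer amounts. Pairs of weight one thus get single paths. If the cost function is given, the same ratio for that function is achieved with one path per pair.*

All hidden constants are universal. Section 2.3 shows that the three simultaneous ratios are tight. It also shows that the planar problem is APX-hard for one fixed cost function.

The proof compares two quantities: the *volume* of a flow, which is its cost at linear prices, and its *size*, which is the total length of the edges it uses. It has three steps.

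- We define a *local instance*, in which all requests are short and one wants small volume and small size together. We solve local instances in each of the three settings.
- Using local instances at every distance scale, we merge a flow of small volume with an equivalent flow of small size. The loss does not depend on the number of scales.
- We compute rent-or-buy solutions for a range of buying prices, merge the *differences* between consecutive solutions, and add the results. The loss does not depend on the number of prices.

The last two steps work in every graph. Consequently, the worst-case simultaneous ratio of any network equals, within a universal constant, the ratio achievable on its local instances (Corollary 5.4).

### 1.2. Related Work

Awerbuch and Azar [5] reduced uniform buy-at-bulk to tree embeddings, which with [11] gives an $O(\log n)$ ratio on $n$ vertices. Andrews [4] proved $\Omega(\log^{1/4-\epsilon}n)$ hardness unless NP has randomized quasi-polynomial algorithms. Routings that know neither the demands nor the cost function achieve $O(\log^2 n)$ in general [19] and $O(\log n)$ in planar graphs [27]. To our knowledge, no sublogarithmic ratio has been published for arbitrary pairs and general concave costs in planar or doubling networks. For $k$ sinks, the methods of [5, 11, 18] give $O(\min\{k,\log n\})$.

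Several ingredients come from earlier work.

- Multicommodity rent-or-buy has constant-factor approximations [24, 14], which we use as a black box.
- The reduction of all concave functions to rent-or-buy functions appears in Goel and Estrin [15]. Keeping only solutions whose rent and buy costs change geometrically is due to Goel and Post [16]. They join the layers with light approximate shortest-path trees [22], which need a common root. We use a telescoping sum of signed flows instead, modeled on the fundamental lemma of real interpolation theory (see [8]).
- Spanners were applied to buy-at-bulk problems in [26, 20], and derived from random partitions in [13]. That sparsity at each scale yields lightness overall is the theme of Chechik and Wulff-Nilsen [9] and of Le and Solomon [25]. Lemma 3.2 is a short version of this principle, suited to flows.
- Lemma 3.1 is the prize-collecting clustering of Bateni, Hajiaghayi and Marx [6, 7], which builds on [17]. We include a proof of the form we need.

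## 2. Preliminaries

This section defines the problem, records two standard reductions, and shows what cannot be achieved.

### 2.1. Problem Statement

**Input:** A connected undirected graph $G=(V,E)$ with positive integer lengths $l_e$, and pairs $(s_i,t_i)$ with positive integer weights $w_i$. Numbers are written in binary. We write $d$ for distance in $G$, $d_H$ for distance in a subgraph $H$, and $l(H)$ for the total length of $H$. Let $W=\sum_i w_i$.

**Output:** A *routing*, that is, a simple $s_i$–$t_i$ path for each $i$. In a *split routing*, $w_i$ may be divided in integer amounts among several such paths.

The *load* of an edge is the total weight using it. A *cost function* is a concave nondecreasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$. Under $g$ a routing costs
$$\sum_e l_e\,g(\mathrm{load}(e)).$$
The least cost of a routing is $\mathrm{OPT}_g$. A routing or split routing is $\alpha$-simultaneous if it costs at most $\alpha\,\mathrm{OPT}_g$ for every $g$.

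If pair $i$ is active independently with probability $1-e^{-\theta w_i}$, the expected length of the active edges is the cost under $g(x)=1-e^{-\theta x}$. A simultaneous routing therefore handles the many-pair maybecast problem for every $\theta>0$.

### 2.2. Solution Structure

**Lemma 2.1.** *Given $g$ by a value oracle, a split routing can be converted in polynomial time into a routing of no greater cost under $g$.*

*Proof.* Treat the pairs in turn. The cost is a concave function of the way one pair's weight is divided among its paths. So moving all of that weight to the best of those paths does not increase the cost. □

Let $g_M(x)=\min\{x,M\}$ and $R(M)=\mathrm{OPT}_{g_M}$.

**Lemma 2.2.** *A split routing that costs at most $\alpha R(M)$ under $g_M$ for each $M=1,\dots,W$ is $\alpha$-simultaneous.*

*Proof.* All loads lie in $\{0,\dots,W\}$. Put $\delta_M=g(M)-g(M-1)$ for $1\le M\le W$, and $\delta_{W+1}=0$. On these loads $g=\sum_M(\delta_M-\delta_{M+1})g_M$, and the coefficients are nonnegative. The cost under $g$ is thus at most $\alpha\sum_M(\delta_M-\delta_{M+1})R(M)\le\alpha\,\mathrm{OPT}_g$. □

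The value $R(M)$ is the optimum of the *multicommodity rent-or-buy* problem: choose an edge set $F$ and paths $P_i$ to minimize
$$M\,l(F)+\sum_i w_i\,l(P_i\setminus F).$$
Fleischer, Könemann, Leonardi and Schäfer [14] give a randomized polynomial-time algorithm whose solution has expected value at most $5R(M)$. Repetition gives value at most $10R(M)$ with high probability. This is the only randomized step in our algorithms.

### 2.3. Two limitations

The first is the usual girth obstruction for spanners.

**Theorem 2.3.** *For all large $n$ there is an $n$-vertex instance with unit lengths and weights on which every $\alpha$-simultaneous routing has $\alpha=\Omega(L(n))$.*

*Proof.* For $\gamma\ge3$ there are connected $n$-vertex graphs with girth greater than $\gamma$ and $m=\Omega(n^{1+1/\gamma})$ edges (see [3]). Take $\gamma=\lfloor L(n)\rfloor$, so that $m=\Omega(n\log n)$, and let every edge be a pair.

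If a routing uses at least $m/2$ edges, its ratio under $g_1$ is at least $m/2n$. Otherwise at least $m/2$ pairs have paths of length at least $\gamma$, and its ratio under $g(x)=x$ is at least $\gamma/2$. □

This instance has no $K_{n+1}$ minor, has doubling dimension at most $\log_2 n$, and has at most $n$ sinks. So the simultaneous ratios in Theorems 1.1 and 1.2 are tight.

The second limitation rules out an approximation scheme unless P = NP. The reduction is in the spirit of the one for prize-collecting Steiner forest in [7].

**Theorem 2.4.** *For $g(x)=\min\{2x,1+x\}$, the problem is APX-hard on series-parallel graphs with unit lengths and weights.*

*Proof.* Vertex cover is APX-hard on cubic graphs [1]. Given a cubic graph on $\{1,\dots,\nu\}$, join two vertices $a,b$ by $\nu$ paths $a,u_i,v_i,b$. Create pairs $(a,u_i)$ and $(v_i,b)$ for each $i$, and a pair $(u_i,v_j)$ for each edge $ij$ with $i<j$. The cost of a routing is the number of edges used plus the total length of the paths. We may therefore describe a solution by an edge set, in which all pairs take shortest paths.

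The network is bipartite. Adding a missing edge $au_i$ or $v_ib$ costs 1 and saves at least 2, so assume all these edges are present. The pair $(u_i,v_j)$ is then at distance 3 if $u_iv_i$ or $u_jv_j$ is present, and at distance at least 5 otherwise. In the latter case adding one of the two edges is again profitable.

Every solution thus converts, at no extra cost, to one whose middle edges form a vertex cover. A cover of size $c$ has cost $4\nu+9\nu/2+c$. Since every cover has $c\ge\nu/2$, a $(1+\epsilon)$-approximate routing gives a $(1+18\epsilon)$-approximate cover. □

## 3. Tools for the Solution

We first replace routings by flows, which can be subtracted. We then prove two lemmas that hold in every graph.

### 3.1. Volume and size

Orient the edges arbitrarily, and fix a set of *commodities* $c$ with positive integer weights $\omega_c$. A *flow* $x$ consists of a vector $x_c\in\mathbb Z^E$ for each commodity. Its load on $e$ is $\sum_c\omega_c|x_c(e)|$. Define
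$$\mathrm{vol}(x)=\sum_e l_e\,\mathrm{load}(e),\qquad \mathrm{size}(x)=\sum_{e:\ \mathrm{load}(e)>0}l_e .$$
Both are subadditive and unchanged by negation. Two flows are *equivalent* if each commodity has the same net outflow at each vertex in both.

A *request* asks for a positive integer number $m$ of units of a commodity $c$ to go from a vertex $u$ to a vertex $v$. Its *weight* is $m\omega_c$ and its *span* is $d(u,v)$. A flow *serves* a list of requests if it is equivalent to a flow that sends each request along a path.

We turn the input pairs into requests in one of two ways.

- **For Theorem 1.1,** pair $i$ is one unit of its own commodity, which has weight $w_i$.
- **For Theorem 1.2,** name the endpoints so that each $t_i$ is one of the $k$ given sinks. Each sink has a commodity of weight 1, and pair $i$ is $w_i$ units of the commodity of $t_i$.

In both cases a commodity has only one sink. By path decomposition, a flow serving these requests yields a routing in the first case and a split routing in the second, with no larger load on any edge.

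### 3.2. Clustering

**Lemma 3.1** ([6, 7])**.** *Given a multigraph with edge lengths and vertex credits $\kappa(v)\ge0$, one can find in polynomial time a forest $Z$ with $l(Z)\le2\sum_v\kappa(v)$ and the following property. For every connected subgraph $C$ there is a component of $Z$ such that the vertices of $C$ outside it have total credit at most $l(C)$.*

Isolated vertices count as components of a forest.

*Proof.* Start with singleton clusters. A cluster is *active* while one of its vertices has unspent credit. Each active cluster $S$ raises a variable $y_S$ at unit rate, paid for by such a vertex. When an edge $e$ between two clusters satisfies $\sum_{S:\,e\text{ leaves }S}y_S=l_e$, add it to the forest and merge the clusters. Stop when all credit is spent.

Call a set *dead* if it was an inactive cluster at some time. While some dead set has exactly one forest edge leaving it, delete that edge. The result is $Z$.

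At any time, the edges of $Z$ between current clusters form a forest on those clusters in which no inactive cluster is a leaf. The active clusters therefore have average degree at most 2. Integrating over time gives $l(Z)\le2\sum_Sy_S=2\sum_v\kappa(v)$.

Call a vertex of $C$ *lasting* if it paid a positive amount to a cluster containing all of $C$. Every other vertex of $C$ paid only to sets that some edge of $C$ leaves. Those vertices thus have total credit at most $l(C)$.

A cluster that contains a lasting vertex but not all of $C$ existed only while that vertex still had credit, so it is not dead. Hence no dead set separates two lasting vertices. They are joined by a path before the deletions, and no edge of this path can be deleted. So all lasting vertices lie in one component of $Z$. □

### 3.3. Counting shortcuts

A tree of length $B$ contains $O(1+B/\Delta)$ points at mutual distance $\Delta$. Spending $\Delta$ on each such point can therefore cost about $B$ at every scale. The next lemma shows that if the points also receive shortcuts, the total over all scales is $O(B)$.

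**Lemma 3.2.** *Let $T$ be a tree in $G$, let $T=H_0\subseteq H_1\subseteq\cdots$ be subgraphs of $G$, and let $\Delta_j=5^j$. Suppose that sets $U_j\subseteq V(T)$ satisfy the following.*

1. *Distinct vertices of $U_j$ are more than $20\Delta_j$ apart in $H_j$.*
2. *Every $u\in U_j$ has a partner $\bar u\in V(T)$ with $d_{H_j}(u,\bar u)>20\Delta_j$ and $d_{H_{j+1}}(u,\bar u)\le\Delta_j$.*

*Then $\sum_j|U_j|\Delta_j\le3\,l(T)$.*

*Proof.* Regard edges as continuous segments. A *backbone at level $j$* is a finite metric tree $K$ with a 1-Lipschitz map into $H_j$, such that every vertex of $T$ is within $\Delta_j$ of the image in $H_j$. The tree $T$ is a backbone at level 0.

We turn any backbone $K$ at level $j$ into a backbone at level $j+1$ that is shorter by at least $|U_j|\Delta_j/3$. This proves the lemma. Write $U=U_j$ and $\Delta=\Delta_j$. If $U$ is empty, keep $K$.

*Pruning.* Root $K$ anywhere. Let $K'$ consist of the root and all points with a descendant at tree distance at least $\Delta$. Every point of $K$ is within $\Delta$ of the subtree $K'$. So each vertex $s$ of $T$ has a point $\pi(s)\in K'$ whose image is within $2\Delta$ of $s$ in $H_j$.

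Let $h$ be the number of leaves of $K'$ other than the root. By condition 2, $K'$ is not a single point, so $h\ge1$. A path of length $\Delta$ was removed below each of these leaves, so
$$l(K')\le l(K)-h\Delta .$$
Call the root, the leaves and the branch points of $K'$ *special*. There are at most $2h$ special points.

*Selecting.* The *zone* of $u\in U$ is the set of points of $K'$ whose images are within $10\Delta$ of $u$ in $H_j$. Zones are disjoint by condition 1. By condition 2, $\pi(\bar u)$ is not in the zone of $u$.

At least $|U|-2h$ vertices $u$ have no special point in their zone. For such a $u$, the points within tree distance $6\Delta$ of $\pi(u)$ form an unbranched segment $I_u$ of length $12\Delta$. It is centered at $\pi(u)$ and lies in the zone of $u$.

Among these vertices, draw an arc from $u$ to $u'$ if $\pi(\bar u)$ lies in the zone of $u'$. There are no loops and all outdegrees are at most one, so this graph is 3-colorable. Choose an independent set $U'$ with $|U'|\ge(|U|-2h)/3$.

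*Exchanging.* Process the vertices $u\in U'$ in turn. Add to the current tree a new edge of length $5\Delta$ from $\pi(u)$ to $\pi(\bar u)$. Map it onto a walk in $H_{j+1}$ through $u$ and $\bar u$, of length at most $2\Delta+\Delta+2\Delta$.

By the choice of $U'$, earlier steps have not touched $I_u$ and have not removed $\pi(\bar u)$. The new cycle therefore contains one entire half of $I_u$. Delete the interior of that half. The result is again a tree, and it is shorter by $6\Delta-5\Delta=\Delta$.

Every deleted point of $K'$ was within $3\Delta$ of a point that survives. So every vertex of $T$ is within $5\Delta=\Delta_{j+1}$ of the image of the final tree. The total saving is at least
$$h\Delta+(|U|-2h)\Delta/3\ \ge\ |U|\Delta/3. \qquad\square$$

## 4. A single-scale problem

A **local instance** consists of a scale $\Delta>0$, a vertex set $U$, and a list of requests with ends in $U$ and spans at most $\Delta$. Let $w$ be their total weight. For $\lambda\ge1$, a **$\lambda$-solution** is a flow $z$ that serves the requests and satisfies
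$$\mathrm{size}(z)\le\lambda|U|\Delta,\qquad \mathrm{vol}(z)\le\lambda w\Delta .$$

The *request graph* is the simple graph on $U$ that joins the two ends of each request. Using one of its edges means using a fixed shortest path of $G$, of length at most $\Delta$.

Either inequality alone is easy with $\lambda=1$. A spanning forest of the request graph gives the first, and shortest paths give the second. The task is to satisfy both.

### 4.1. Solving local instances in padded graphs

Let $\tau\ge1$ be an integer. The graph $G$ is *$(\tau,\delta)$-padded* if, for every $\Delta>0$, there is a random partition of $V$ into parts of $d$-diameter at most $\tau\Delta$ such that each ball of radius $\Delta$ lies in one part with probability at least $\delta$.

We use two published results. There are universal constants $\tau_0$ and $c_0$ such that, for every $\tau\ge\tau_0$:

- every $K_r$-minor-free graph is $(\tau,r^{-c_0/\tau})$-padded (Conroy and Filtser [10]);
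- every graph whose metric has doubling dimension at most $D$, where $D\ge1$, is $(\tau,2^{-c_0D/\tau})$-padded (see Filtser [12]).

For a constant ratio with $r$ fixed, the older partitions of Klein, Plotkin and Rao [23] suffice.

**Theorem 4.1.** *If $G$ is $(\tau,\delta)$-padded, every local instance has an $O(\tau+1/\delta)$-solution. It can be found in deterministic polynomial time without access to the partitions.*

*Proof.* Suppose first that $\tau$ is known. Maintain a set $U'$ of remaining vertices, initially $U$. For $S\subseteq U'$, let $N[S]$ consist of $S$ and its request-graph neighbors in $U'$.

We claim that if $U'\ne\emptyset$, there are $v\in U'$ and a nonempty set $S\subseteq U'$ within distance $\tau\Delta$ of $v$ such that $|N[S]|\le|S|/\delta$.

For a part $P$ of the random partition, let $S_P$ be the set of vertices of $U'\cap P$ whose $\Delta$-balls lie in $P$. Then $N[S_P]\subseteq U'\cap P$, and the expectation of $\sum_P|S_P|$ is at least $\delta|U'|$. So some part of some partition has $|S_P|\ge\delta|U'\cap P|>0$. Taking $S=S_P$ and any $v\in S_P$ proves the claim.

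To find such a set, try every $v$ and minimize $|N[S]|/|S|$ over nonempty subsets of $U'$ within $\tau\Delta$ of $v$. This takes polynomial time: minimizing $|N[S]|-\theta|S|$ is a minimum cut problem, and there are only polynomially many possible ratios $\theta$.

Now consider each component $X$ of the request graph induced on $N[S]$. Take a spanning tree of $X$ and walk around it in $2(|X|-1)$ steps. After every $\tau$ steps, join the current vertex to the starting vertex by a shortest path. Each such path has length at most $(2\tau+2)\Delta\le4\tau\Delta$.

The tree and these paths have total length at most $9|X|\Delta$. In their union, every vertex of $X$ is within $5\tau\Delta$ of the starting vertex. Route each unserved request with both ends in $X$ along a path of length at most $10\tau\Delta$ in this union. After treating all components, remove $S$ from $U'$ and repeat.

Each request is served by the time the first of its ends is removed. The volume is at most $10\tau w\Delta$. The size is at most $\sum_S9|N[S]|\Delta\le9|U|\Delta/\delta$.

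If $\tau$ is unknown, try $\tau=1,\dots,|U|$ and keep the solution with the smallest $\lambda$. Also try routing on a spanning forest of the request graph. That is a $|U|$-solution, which covers all larger $\tau$. □

### 4.2. Solving local instances with few commodities

In a general graph, the request graph may be dense and have large girth. With few commodities there is another source of savings: units of the same commodity can exchange destinations. As in [21], we gather demand at hubs. Here a hub is required to have many vertices nearby.

**Theorem 4.2.** *In any graph and for any integer $\tau\ge1$, a local instance with $k$ commodities has an $O(\tau+k^{1/\tau})$-solution, which can be found in deterministic polynomial time.*

*Proof.* Let $q=k\tau$. Call a vertex *crowded* if at least $q$ vertices lie within $\tau$ hops of it in the request graph. Choose a maximal set of crowded vertices that are pairwise more than $2\tau$ hops apart, and call them *hubs*. Their $\tau$-hop balls are disjoint, so there are at most $|U|/q$ hubs. A breadth-first forest grown from the hubs joins every crowded vertex to a hub in at most $2\tau$ hops. Its length is at most $|U|\Delta$.

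*Requests with two crowded ends.* Move both ends to their hubs along the forest, using volume at most $4\tau\Delta$ per unit of weight. The two hubs are within $(4\tau+1)\Delta\le5\tau\Delta$ of each other.

Form a graph on the hubs, with an edge of unit cost between any two that are within $5\tau\Delta$. For each commodity, compute a basic minimum-cost transshipment in this graph for the net supplies of its moved requests. It is integral and supported on a forest. Its cost is at most the number of units requested, since each unit could use a single edge.

Realize each hub edge by a shortest path. The resulting volume is at most $5\tau w\Delta$. The size, over all commodities, is at most
$$k\cdot\frac{|U|}{q}\cdot5\tau\Delta=5|U|\Delta .$$

*Other requests.* Apply the greedy spanner rule [3] to their edges in the request graph: keep an edge unless its ends are already joined by at most $2\tau$ kept edges. Each of these requests then has a path of length at most $2\tau\Delta$ along kept edges. The kept graph has girth greater than $2\tau+1$.

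Suppose it had more than $(q^{1/\tau}+1)|U|$ edges. It would then have a nonempty subgraph of minimum degree greater than $q^{1/\tau}+1$. By the girth bound, every vertex of that subgraph would have at least $q$ vertices within $\tau$ hops. This is impossible, because every kept edge has an end that is not crowded.

The kept edges therefore have length at most $(q^{1/\tau}+1)|U|\Delta$. Finally, $q^{1/\tau}\le2k^{1/\tau}$. □

## 5. From one scale to all cost functions

In this section we assume a procedure that returns a $\lambda$-solution for every local instance in $G$ on the commodities in use. None of the steps below creates new commodities.

**Theorem 5.1.** *Using polynomially many calls to this procedure and randomized polynomial additional time, one can find a flow serving the input requests whose routing, or split routing, is $O(\lambda)$-simultaneous with high probability.*

We first treat requests whose ends lie on one tree. We then merge two flows, and finally give the algorithm.

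### 5.1. Requests on a tree

**Lemma 5.2.** *Let $T$ be a tree in $G$. Consider requests with ends in $V(T)$, and let $A$ be the sum over these requests of weight times span. One can find a flow serving them with volume at most $405\lambda A$ and size at most $127\lambda\,l(T)$.*

*Proof.* Ignore requests of span zero. Put $H_0=T$ and $\Delta_j=5^j$. For $j=0,1,\dots$, treat the requests with span in $(\Delta_j/5,\Delta_j]$ as follows.

1. If the ends of a request are within $20\Delta_j$ in $H_j$, route it along a shortest path of $H_j$. Call the other requests *open*.
2. Among the ends of open requests, choose a maximal set $U_j$ of vertices pairwise more than $20\Delta_j$ apart in $H_j$. Move both ends of every open request to $U_j$, along paths of length at most $20\Delta_j$ in $H_j$.
3. The moved requests form a local instance on $U_j$ with scale $41\Delta_j$. Serve them with a $\lambda$-solution.
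4. For each $u\in U_j$, choose an open request that originally had $u$ as an end, and let $\bar u$ be its other original end. Obtain $H_{j+1}$ from $H_j$ by adding a shortest $u$–$\bar u$ path of $G$ for each $u$.

The hypotheses of Lemma 3.2 hold, so $\sum_j|U_j|\Delta_j\le3\,l(T)$. The union of the graphs $H_j$ thus has length at most $4\,l(T)$. The flows from step 3 have total size at most
$$41\lambda\sum_j|U_j|\Delta_j\le123\lambda\,l(T).$$
This gives the size bound.

The volume used at level $j$ is at most $(40+41\lambda)\Delta_j\le81\lambda\Delta_j$ times the total weight at that level. Each request at that level has span greater than $\Delta_j/5$. This gives the volume bound. □

### 5.2. Merging two flows

**Lemma 5.3.** *Given equivalent flows $x$ and $y$, one can find a flow $z$ equivalent to both with*
$$\mathrm{vol}(z)\le811\lambda\,\mathrm{vol}(x),\qquad \mathrm{size}(z)\le811\lambda\,\mathrm{size}(y).$$

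*Proof.* Let $F$ be a spanning forest of the subgraph formed by $V$ and the edges that $y$ uses. Contract each component $X$ of $F$ to a vertex of credit $l(X)$, keeping all edges of $G$ as edges or loops. Apply Lemma 3.1 and add the resulting edges to $F$. This gives a forest $F'$ of $G$ with $l(F')\le3\,\mathrm{size}(y)$.

In $y$, every commodity has zero net outflow from every component of $F$. The same then holds for $x$, so each $x_c$ is a circulation in the contracted graph. Decompose it into at most $|E|$ simple cycles, possibly loops, that follow its direction and have positive integer multiplicities. The sum over all these cycles of commodity weight times multiplicity times length is $\mathrm{vol}(x)$.

Consider one such cycle $C$. By Lemma 3.1 there is a tree $T_C$ of $F'$ such that the components of $F$ that $C$ visits outside $T_C$ have total length at most $l(C)$. In each of those components, insert the path of $F$ from the vertex where $C$ enters to the vertex where it leaves. Since $C$ is simple, the inserted paths have total length at most $l(C)$.

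If $C$ avoids $T_C$, it has now become a closed walk in $G$. Otherwise it has become a collection of walks with both ends in $T_C$, of total length at most $2\,l(C)$. In the latter case create one request per walk, with the commodity and multiplicity of $C$.

Let $f$ be the flow formed by all the inserted paths, taken with their commodities and multiplicities. Then $\mathrm{vol}(f)\le\mathrm{vol}(x)$ and $\mathrm{size}(f)\le\mathrm{size}(y)$. The flow $x+f$ serves the new requests, and their sum of weight times span is at most $2\,\mathrm{vol}(x)$.

Apply Lemma 5.2 to each tree of $F'$ and add the results. This gives a flow $z'$ equivalent to $x+f$, with volume at most $810\lambda\,\mathrm{vol}(x)$ and size at most $381\lambda\,\mathrm{size}(y)$. Take $z=z'-f$. □

### 5.3. Performance of the approximation algorithm

A *plan* is a pair of flows $(x,y)$ such that $x+y$ serves the input requests. We think of $x$ as rented and $y$ as bought. The *profile* of the plan is $(A,B)$, where $A$ and $B$ are $\mathrm{vol}(x)$ and $\mathrm{size}(y)$ rounded up to powers of two. Zero stays zero.

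> **SIMULTANEOUS ROUTING ALGORITHM**
>
> 1. For $M=1,2,4,\dots,2^{\lceil\log_2W\rceil}$, compute a 10-approximate rent-or-buy solution. Make it a plan, with $y$ the flow on the bought edges and $x$ the rest. For one arbitrary flow $u$ serving the input requests, also include the plans $(0,u)$ and $(u,0)$.
> 2. Keep one plan for each profile that is minimal in the coordinatewise order. List these as $(x_0,y_0),\dots,(x_J,y_J)$, with profiles $(A_j,B_j)$ in increasing order of $A_j$.
> 3. For $j=0,\dots,J-1$, apply Lemma 5.3 to the flows $x_{j+1}-x_j$ and $y_j-y_{j+1}$, obtaining $z_j$.
> 4. Decompose $z=\sum_jz_j$ into paths, discarding cycles.

*Proof of Theorem 5.1.* The flows $x_j+y_j$ and $x_{j+1}+y_{j+1}$ are equivalent, so the two flows in step 3 are equivalent. The two extra plans in step 1 force $A_0=0$ and $B_J=0$, that is, $x_0=0$ and $y_J=0$. Hence $z$ is equivalent to $x_J-x_0=x_J+y_J$, and it serves the input requests.

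Distinct minimal profiles differ in both coordinates, so $A_{j+1}\ge2A_j$ and $B_{j+1}\le B_j/2$. Put $\mu=811\lambda$. Lemma 5.3 gives
$$\mathrm{vol}(z_j)\le2\mu A_{j+1},\qquad \mathrm{size}(z_j)\le2\mu B_j .$$
Summing the two geometric series, for every index $a\in\{0,\dots,J\}$,
$$\sum_{j<a}\mathrm{vol}(z_j)\le4\mu A_a,\qquad \sum_{j\ge a}\mathrm{size}(z_j)\le4\mu B_a .$$

Fix $M\in\{1,\dots,W\}$, and let $M'$ be the least power of two with $M'\ge M$. The plan $(x,y)$ computed for $M'$ satisfies
$$\mathrm{vol}(x)+M\,\mathrm{size}(y)\le10R(M')\le20R(M).$$
Some kept profile has $A_a\le2\,\mathrm{vol}(x)$ and $B_a\le2\,\mathrm{size}(y)$.

Now evaluate $z$ under $g_M$. An edge used by some $z_j$ with $j\ge a$ costs at most $Ml_e$. Any other edge costs at most $l_e$ times its load in $\sum_{j<a}z_j$. The total is at most
$$4\mu(A_a+MB_a)\le160\mu\,R(M).$$
Step 4 increases no load, so Lemma 2.2 gives the ratio.

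The number of plans is logarithmic in $W$, and the number of levels in Lemma 5.2 is logarithmic in the largest distance. Each use of Lemma 5.3 creates polynomially many requests, with multiplicities of polynomial bit length. So the running time is polynomial. □

*Proof of Theorems 1.1 and 1.2.* For any constant $c>0$ and any $q\ge2$, there is an integer $\tau\ge\tau_0$ with $\tau+q^{c/\tau}=O(L(q))$. Indeed, for large $q$ the choice $\tau=\lceil2cL(q)\rceil$ gives $q^{c/\tau}\le\sqrt{\log q}$.

With $q=r$ or $q=2^D$, Theorem 4.1 supplies a local procedure with $\lambda=O(L(q))$. With $q=k$, Theorem 4.2 does the same for $k$ commodities; for $k=1$ take $\tau=1$. Apply Theorem 5.1 with the two choices of commodities in Section 3.1. The last sentence of Theorem 1.2 follows from Lemma 2.1. □

### 5.4. A characterization

Let $\sigma(G)$ be the infimum of all $\alpha\ge1$ such that every set of weighted pairs in $G$ has an $\alpha$-simultaneous routing. Let $\lambda(G)$ be the infimum of all $\lambda\ge1$ such that every local instance in $G$, on any commodities, has a $\lambda$-solution.

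**Corollary 5.4.** *There is a universal constant $C$ such that $\lambda(G)\le\sigma(G)\le C\lambda(G)$ for every connected undirected graph $G$ with positive integer edge lengths.*

*Proof.* The upper bound is Theorem 5.1. For the lower bound, regard the requests of a local instance as weighted pairs, and take an $\alpha$-simultaneous routing of them.

Under $g_1$ the optimum is at most $|U|\Delta$, by a spanning forest of the request graph. Under $g(x)=x$ it is at most $w\Delta$. The routing therefore gives an $\alpha$-solution. □

## 6. Conclusion

Up to a constant factor, the worst-case price of not knowing the cost function is a property of a network's geometry at single distance scales. It is constant for planar networks, for every fixed excluded minor and for bounded doubling dimension, and in these cases the routing can be found efficiently. In general networks the price is controlled by the number of sinks rather than the number of clients.

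Three questions remain. First, our constants are large, and Theorem 2.4 shows only that the best planar approximation ratio exceeds one unless P = NP. Second, for weighted pairs with $k$ sinks, we do not know whether the simultaneous guarantee can be met without splitting. Third, Theorem 2.3 applies only to routings that must serve all cost functions, so an algorithm that is told the function might depend more mildly on $r$, $D$ and $k$.
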